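# A SHORT PROOF OF THE OPTIMALITY CONDITIONS AND THE A-POSTERIORI ERROR ESTIMATE FOR A SEMILINEAR PARABOLIC CONTROL PROBLEM WITH FINITELY MANY PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lass, Trenz and Volkwein study a tracking problem for a Neumann heat equation whose monotone sinh-reaction term depends on finitely many box-constrained parameters. We give a short proof of their main results: existence of a minimizer, the first-order condition and, near a stationary point satisfying a second-order condition, quadratic growth and an a-posteriori error estimate. One contraction solves the state equation, and one expansion of the cost gives the optimality conditions and the estimate. The solution operator is never differentiated, and no continuity of the adjoint state or of the Hessian is needed. The hypotheses are the original ones, except that in one space dimension we make explicit a condition on the source term without which no state exists.

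*Key words and phrases.* Optimal control, semilinear parabolic equations, second-order conditions, a-posteriori analysis, maximum principle.

## 1. INTRODUCTION

This paper concerns the control problem of Lass, Trenz and Volkwein [10], which comes from a model for the ion concentration in a battery. Such problems are often solved approximately, for instance by proper orthogonal decomposition (POD), and one wants to bound the distance from the computed parameter to an optimal one. The main result of [10] is a chain of four statements, all of which we prove under Assumption 1 below.

- An optimal parameter exists ([10, Theorem 2.5]; Theorem 2.4 here).
- Every local minimizer satisfies a variational inequality ([10, Theorem 3.4]; Theorem 3.2).
- At such a point, coercivity on the critical cone implies local quadratic growth ([10, Theorem 3.7]; Theorem 3.4).
- Near a minimizer with coercive Hessian, the error of an admissible parameter is bounded by a multiple of its defect in the variational inequality ([10, (4.4)]; Theorem 4.2).

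The proofs in [10] rest on the semilinear theory in [15] and on the perturbation method of [8, 16]. The usual route has three stages. First, the state equation is solved by truncation and a compactness or monotonicity method, together with parabolic regularity estimates; see [3, 15]. Next, the solution operator is shown to be twice continuously Fréchet differentiable. Finally, continuity of the Hessian carries coercivity to nearby points. For a later account, with infinite-dimensional controls, see [2, Theorems 2.1, 2.2 and Lemma 3.2].

For the present problem we shorten the first stage and remove the other two. After subtracting the solution of the heat equation and adding a linear shift, the state equation becomes a contraction in the supremum norm on the whole time interval. This gives existence, uniqueness, boundedness and Lipschitz dependence together. One integration by parts then expands the cost to second order, with a cubic remainder that is *uniform in the base point*. Because of this uniformity, a three-point difference formula yields the gradient estimate needed for the error bound, with no further work on the PDE. We quote only the three linear facts (F1)–(F3) of Section 2.1. Even the linear $L^\infty$-estimates are proved here.

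The individual devices have predecessors. The shift comes from monotone iteration [13], and the heat estimate follows Nash [12]. Expanding the Lagrangian along feasible points is classical [11], and second-order conditions without a solution operator appear in [17] for elliptic problems. Closest to our expansion is the work in shape optimization of Ito, Kunisch and Peichl [7] and of Kasumba and Kunisch [9], who differentiate a cost without differentiating the state. The second-order result [9] still uses Hölder continuity of the adjoint state. Our estimate of the linearization error is as in [2, Lemma 2.4]. Comparing Taylor polynomials at two base points is the idea of the converse Taylor theorem [1], and the use of strongly active constraints goes back to [6]. Error bounds under a cone condition are known as strong metric subregularity [4]. Our contribution is the shorter proof obtained by combining these ideas.

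Section 2 treats the state equation and the existence of minimizers. Section 3 contains the expansion and the optimality conditions, and Section 4 the error estimate. The linear estimates are proved in the Appendix. The error estimate does not depend on how the approximate parameter was computed, so the POD Galerkin analysis of [10, Section 5] is neither used nor revisited.

## 2. THE OPTIMAL CONTROL PROBLEM

We first fix the setting, solve the state equation and show that a minimizer exists.

### 2.1. The problem formulation

Let $\Omega\subset\mathbb R^n$, $n\in\{1,2,3\}$, be bounded and open with Lipschitz boundary, and let $Q=(0,T)\times\Omega$ with $T>0$. Put $H=L^2(\Omega)$, $V=H^1(\Omega)$ and
$$W(0,T)=\{v\in L^2(0,T;V): v_t\in L^2(0,T;V')\},\qquad \mathcal Y=W(0,T)\cap L^\infty(Q).$$
We write $\|\cdot\|_s$ for the $L^s$-norm on $\Omega$ or $Q$, $(\cdot,\cdot)$ for the inner product of $H$, and $|\cdot|$ for the Euclidean norm. All parabolic equations carry homogeneous Neumann conditions and are meant weakly. Thus $v_t-\Delta v=F$ says that $v\in W(0,T)$ and
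$$\langle v_t(t),\varphi\rangle+\int_\Omega\nabla v(t)\cdot\nabla\varphi=\langle F(t),\varphi\rangle\quad\text{for all }\varphi\in V\text{ and almost all }t.$$

The problem is to minimize
$$J(y,\mu)=\frac12\int_Q\alpha_Q(y-y_Q)^2+\frac12\int_\Omega\alpha_\Omega(y(T)-y_\Omega)^2+\frac\lambda2\sum_{i=1}^m\kappa_i(\mu_i-\mu_i^\circ)^2$$
over $\mu\in\mathcal D_{ad}=\{\mu\in\mathbb R^m:\mu^a\le\mu\le\mu^b\}$ and $y\in\mathcal Y$, subject to
$$y_t-\Delta y+d(\cdot,y,\mu)=f,\quad y(0)=y_\circ,\qquad\text{where } d(x,y,\mu)=\sinh\Big(y\sum_{i=1}^m\mu_ib_i(x)\Big).\tag{2.1}$$

The following hypotheses are in force in every statement below.

**Assumption 1.**

a) We have $0\le\mu^a\le\mu^b$ in $\mathbb R^m$, $0\le b_i\in L^\infty(\Omega)$, $y_\circ\in L^\infty(\Omega)$, and $f\in L^r(Q)\cap L^2(0,T;V')$ with $r>n/2+1$.

b) We have $\alpha_Q,y_Q\in L^\infty(Q)$, $\alpha_\Omega,y_\Omega\in L^\infty(\Omega)$ and $\mu^\circ\in\mathbb R^m$. The weights $\alpha_Q,\alpha_\Omega,\lambda,\kappa_i$ are nonnegative.

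**Remark 2.1.** The condition $f\in L^2(0,T;V')$ is not listed in [10]. It is automatic if $r\ge2$, hence whenever $n\ge2$. For $n=1$ and $r<2$ it can fail, as $f=t^{-1/2}$ shows. However, any solution $y\in\mathcal Y$ of (2.1) forces $f=y_t-\Delta y+d(\cdot,y,\mu)\in L^2(0,T;V')$. So the condition excludes only problems that have no feasible point. ◊

We use three standard facts.

**(F1)** For $c\in L^\infty(Q)$, $F\in L^2(0,T;V')$ and $v_\circ\in H$, the problem
$$v_t-\Delta v+cv=F,\qquad v(0)=v_\circ\tag{2.2}$$
has exactly one solution in $W(0,T)$ [5, Chapter XVIII].

**(F2)** We have $W(0,T)\subset C([0,T];H)$. For $u,v\in W(0,T)$, the positive part $v^+$ lies in $L^2(0,T;V)$ and $\nabla v^+=\mathbf 1_{\{v>0\}}\nabla v$. The functions $(u,v)$ and $\|v^+\|_2^2$ are absolutely continuous in $t$, with derivatives $\langle u_t,v\rangle+\langle v_t,u\rangle$ and $2\langle v_t,v^+\rangle$; see [5, Chapter XVIII] and [18, Lemma 3.3].

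**(F3)** There is $C_N>0$ such that $\|\varphi\|_2^{2+4/n}\le C_N\|\varphi\|_V^2\|\varphi\|_1^{4/n}$ for all $\varphi\in V$. This is Nash's inequality [12], transferred to $\Omega$ by the extension operator of [14, Chapter VI].

By continuity in $H$, every $v\in\mathcal Y$ satisfies $\|v(T)\|_\infty\le\|v\|_\infty$. Terminal values therefore need no separate estimates.

### 2.2. The semilinear parabolic equation

The proof of the following linear estimates is given in the Appendix.

**Lemma 2.2.** a) *If $c\ge L$ for a constant $L\ge0$, and $F$ and $v_\circ$ are bounded, then the solution of (2.2) satisfies*
$$\|v\|_\infty\le\|v_\circ\|_\infty+\|F\|_\infty\int_0^Te^{-Ls}\,ds .$$

b) *The solution $w$ of $w_t-\Delta w=f$, $w(0)=y_\circ$, satisfies $\|w\|_\infty\le\|y_\circ\|_\infty+C\|f\|_r$, where $C$ depends only on $\Omega$, $T$ and $r$.*

From now on, $C$ and the constants in $O(\cdot)$ depend only on the data of the problem, never on the parameters chosen in $\mathcal D_{ad}$. For functions, $O(\cdot)$ refers to the norm $\|\cdot\|_\infty$.

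**Proposition 2.3.** *For each $\mu\in\mathcal D_{ad}$, equation (2.1) has exactly one solution $y^\mu\in\mathcal Y$. Moreover,*
$$\|y^\mu\|_\infty\le2\|w\|_\infty,\qquad\|y^\nu-y^\mu\|_\infty\le C|\nu-\mu|\qquad\text{for }\mu,\nu\in\mathcal D_{ad}.\tag{2.3}$$

*Proof.* Fix $M\ge\|w\|_\infty$. Choose $L>0$ such that $0\le d_y\le L$ for $|y|\le2M$, $\mu\in\mathcal D_{ad}$ and almost all $x$. At almost every point of $Q$, the function
$$\psi_\mu(s)=Ls-d(\cdot,w+s,\mu),\qquad |s|\le M,$$
has slope in $[0,L]$. Since $w-M\le0\le w+M$ and $d$ has the sign of $y$,
$$-LM\le\psi_\mu(-M)\le\psi_\mu(s)\le\psi_\mu(M)\le LM .$$
For $\|u\|_\infty\le M$, let $\Phi_\mu(u)$ be the solution of
$$v_t-\Delta v+Lv=\psi_\mu(u),\qquad v(0)=0.$$
With $\theta=1-e^{-LT}<1$, Lemma 2.2-a) gives
$$\|\Phi_\mu(u)\|_\infty\le\theta M,\qquad\|\Phi_\mu(u)-\Phi_\mu(\tilde u)\|_\infty\le\theta\|u-\tilde u\|_\infty .$$
Hence $\Phi_\mu$ has exactly one fixed point in the closed ball of radius $M$ in $L^\infty(Q)$. An element $u$ of this ball is a fixed point if and only if $w+u$ solves (2.1). Taking $M$ arbitrarily large proves uniqueness in $\mathcal Y$. Taking $M=\|w\|_\infty$ proves existence and the first bound.

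For the latter $M$, insert $\Phi_\nu(y^\mu-w)$ between the fixed points of $\Phi_\nu$ and $\Phi_\mu$. This gives
$$\|y^\nu-y^\mu\|_\infty\le\theta\|y^\nu-y^\mu\|_\infty+T\|d(\cdot,y^\mu,\nu)-d(\cdot,y^\mu,\mu)\|_\infty .$$
The last term is at most $C|\nu-\mu|$, and the second bound follows. □

### 2.3. Existence of optimal controls

The control problem amounts to minimizing the reduced cost $\hat J(\mu)=J(y^\mu,\mu)$ over $\mathcal D_{ad}$.

**Theorem 2.4.** *Under Assumption 1, the control problem has a global solution.*

*Proof.* By (2.3), $\hat J$ is continuous on the nonempty compact set $\mathcal D_{ad}$. □

## 3. FIRST- AND SECOND-ORDER OPTIMALITY CONDITIONS

Both conditions will be read off from one expansion of $\hat J$.

### 3.1. Expansion of the reduced cost

Fix $\mu\in\mathcal D_{ad}$ and write $y=y^\mu$. Derivatives of $d$ without arguments are evaluated at $(x,y(t,x),\mu)$. Define the adjoint state $p$ and, for $h\in\mathbb R^m$, the linearized state $z$ by
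$$-p_t-\Delta p+d_yp=-\alpha_Q(y-y_Q),\qquad p(T)=-\alpha_\Omega(y(T)-y_\Omega),\tag{3.1}$$
$$z_t-\Delta z+d_yz=-d_\mu\cdot h,\qquad z(0)=0.\tag{3.2}$$
Both problems are uniquely solvable by (F1), with time reversed in (3.1). Since $d_y\ge0$, Lemma 2.2-a) and (2.3) give $z=O(|h|)$ and
$$\|p\|_\infty\le\|\alpha_\Omega(y(T)-y_\Omega)\|_\infty+T\|\alpha_Q(y-y_Q)\|_\infty\le C.\tag{3.3}$$

Abbreviate $d''[v,h]=d_{yy}v^2+2v\,d_{y\mu}\cdot h+h^\top d_{\mu\mu}h$, and define
$$g_i(\mu)=\lambda\kappa_i(\mu_i-\mu_i^\circ)+\int_Qp\,d_{\mu_i},\qquad i=1,\dots,m,$$
$$B_\mu(v,h)=\int_Q\alpha_Qv^2+\int_\Omega\alpha_\Omega v(T)^2+\lambda\sum_{i=1}^m\kappa_ih_i^2+\int_Qp\,d''[v,h],$$
$$q_\mu(h)=B_\mu(z,h).$$
As $z$ is linear in $h$, $q_\mu$ is a quadratic form on $\mathbb R^m$. These are the formulas of [10]: $g$ is the reduced gradient, $B_\mu$ is the second derivative $\mathcal L_{xx}$ of the Lagrangian, and $q_\mu$ is the form of the reduced Hessian [10, (3.12)]. Here they are definitions, and no differentiability of $\hat J$ is presupposed.

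**Proposition 3.1.** *There is a constant $K$ such that, for all $\mu,\nu\in\mathcal D_{ad}$ and $h=\nu-\mu$,*
$$\Big|\hat J(\nu)-\hat J(\mu)-g(\mu)\cdot h-\tfrac12q_\mu(h)\Big|\le K|h|^3.\tag{3.4}$$

*Proof.* The difference $e=y^\nu-y$ is $O(|h|)$ by (2.3). It solves
$$e_t-\Delta e+d_ye=-d_\mu\cdot h-R,\qquad e(0)=0,\tag{3.5}$$
where $R=d(\cdot,y^\nu,\nu)-d(\cdot,y,\mu)-d_ye-d_\mu\cdot h$. On the convex set $[-2\|w\|_\infty,2\|w\|_\infty]\times\mathcal D_{ad}$, the derivatives of $d(x,\cdot,\cdot)$ up to order three are bounded, uniformly for almost all $x$. Taylor's formula, applied pointwise, gives
$$R=\tfrac12d''[e,h]+O(|h|^3)=O(|h|^2).$$
Subtracting (3.2) from (3.5) and using Lemma 2.2-a), we get $e-z=O(|h|^2)$. Therefore
$$|B_\mu(e,h)-q_\mu(h)|\le C\|e-z\|_\infty\big(\|e\|_\infty+\|z\|_\infty+|h|\big)=O(|h|^3).\tag{3.6}$$

Now test (3.5) with $p$ and (3.1) with $e$, subtract, and integrate in time using (F2). The result is
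$$\int_Q\alpha_Q(y-y_Q)e+\int_\Omega\alpha_\Omega(y(T)-y_\Omega)e(T)=\int_Qp\,(d_\mu\cdot h+R).$$
Expanding the squares in $J(y+e,\mu+h)$ and inserting this identity, we obtain
$$\begin{aligned}\hat J(\nu)-\hat J(\mu)&=g(\mu)\cdot h+\frac12\Big(\int_Q\alpha_Qe^2+\int_\Omega\alpha_\Omega e(T)^2+\lambda\sum_{i=1}^m\kappa_ih_i^2\Big)+\int_QpR\\&=g(\mu)\cdot h+\tfrac12B_\mu(e,h)+O(|h|^3).\end{aligned}$$
Together with (3.6), this is (3.4). □

### 3.2. First-order necessary optimality conditions

**Theorem 3.2.** *Under Assumption 1, every local minimizer $\bar\mu$ of $\hat J$ on $\mathcal D_{ad}$ satisfies*
$$g(\bar\mu)\cdot(\mu-\bar\mu)\ge0\qquad\text{for all }\mu\in\mathcal D_{ad}.\tag{3.7}$$

*Proof.* Apply (3.4) to $\bar\mu$ and $\bar\mu+s(\mu-\bar\mu)$, divide by $s$, and let $s\downarrow0$. □

### 3.3. Second-order sufficient optimality conditions

Let $\bar\mu\in\mathcal D_{ad}$ satisfy (3.7). For $\tau>0$ put $\mathcal A_\tau=\{i:|g_i(\bar\mu)|>\tau\}$. The critical cone $\mathcal C_\tau$ consists of all $h\in\mathbb R^m$ with
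$$h_i=0\ \text{ if }i\in\mathcal A_\tau,\qquad h_i\ge0\ \text{ if }\bar\mu_i=\mu_i^a,\qquad h_i\le0\ \text{ if }\bar\mu_i=\mu_i^b.$$
The second-order condition [10, (3.10)] requires that, for some $\tau,\delta>0$,
$$q_{\bar\mu}(h)\ge\delta|h|^2\qquad\text{for all }h\in\mathcal C_\tau.\tag{3.8}$$
Let $A$ be the symmetric matrix of the form $q_{\bar\mu}(h)-\delta|h|^2$, and let $\|A\|$ be its spectral norm. Given $\gamma\in(0,\delta)$, choose $\varepsilon>0$ with
$$2\|A\|\varepsilon\le\tau,\qquad5K\varepsilon\le\delta-\gamma.\tag{3.9}$$

**Lemma 3.3.** *Assume (3.7)–(3.9). If $\bar\mu+h\in\mathcal D_{ad}$ and $|h|\le\varepsilon$, then*
$$g(\bar\mu)\cdot h+q_{\bar\mu}(h)\ge\delta|h|^2.$$

*Proof.* Write $h=h'+h''$, where $h''$ keeps the components with index in $\mathcal A_\tau$ and $h'$ keeps the others. Then $h'\in\mathcal C_\tau$. Varying one coordinate at a time in (3.7) shows that $g_i(\bar\mu)h_i\ge0$ for every $i$. Hence $g(\bar\mu)\cdot h\ge\tau|h''|$. On the other hand, (3.8) and (3.9) give
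$$q_{\bar\mu}(h)-\delta|h|^2=h'^\top Ah'+(h+h')^\top Ah''\ge-2\|A\|\,|h|\,|h''|\ge-\tau|h''|.$$
Add the two inequalities. □

**Theorem 3.4.** *Let Assumption 1 hold, and let $\bar\mu\in\mathcal D_{ad}$ satisfy (3.7) and (3.8). For $\gamma\in(0,\delta)$ and $\varepsilon$ as in (3.9),*
$$\hat J(\mu)\ge\hat J(\bar\mu)+\frac\gamma2|\mu-\bar\mu|^2\qquad\text{for all }\mu\in\mathcal D_{ad}\text{ with }|\mu-\bar\mu|\le\varepsilon.$$
*In particular, $\bar\mu$ is a strict local minimizer.*

*Proof.* Put $h=\mu-\bar\mu$. Since $g(\bar\mu)\cdot h\ge0$, estimate (3.4) and Lemma 3.3 yield
$$\hat J(\mu)-\hat J(\bar\mu)\ge\tfrac12\big(g(\bar\mu)\cdot h+q_{\bar\mu}(h)\big)-K|h|^3\ge\big(\tfrac\delta2-K\varepsilon\big)|h|^2\ge\tfrac\gamma2|h|^2.\qquad\square$$

**Remark 3.5.** From $z=O(|h|)$ we get $q_{\bar\mu}(h)\ge(\lambda\min_i\kappa_i-C\|p\|_\infty)|h|^2$, where $p$ is the adjoint state at $\bar\mu$ and $C$ does not depend on the cost functional. By (3.3), condition (3.8) therefore holds if $\lambda$ and all $\kappa_i$ are positive and the two tracking residuals are small enough. This recovers [10, Proposition 3.8]. ◊

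## 4. A-POSTERIORI ERROR ESTIMATES

Let $\tilde\mu\in\mathcal D_{ad}$ be an approximate solution, for example one computed from a POD model. As in [8, 10, 16], we measure its defect by any $\zeta\in\mathbb R^m$ with
$$(g(\tilde\mu)+\zeta)\cdot(\mu-\tilde\mu)\ge0\qquad\text{for all }\mu\in\mathcal D_{ad}.\tag{4.1}$$
The choice in [10, (4.5)] is $\zeta_i=\max(0,-g_i(\tilde\mu))$ at a lower bound, $\zeta_i=\min(0,-g_i(\tilde\mu))$ at an upper bound, and $\zeta_i=-g_i(\tilde\mu)$ otherwise.

To use (4.1) we must compare $g$ at two points. Since (3.4) holds at every base point, it already contains this comparison.

**Lemma 4.1.** *For all $\mu,\nu\in\mathcal D_{ad}$ and $h=\nu-\mu$,*
$$|g(\nu)\cdot h-g(\mu)\cdot h-q_\mu(h)|\le5K|h|^3.$$

*Proof.* Let $D=3\hat J(\nu)-4\hat J\big(\frac{\mu+\nu}2\big)+\hat J(\mu)$. Expanding about $\mu$ by (3.4) gives
$$|D-g(\mu)\cdot h-q_\mu(h)|\le\big(3+\tfrac48\big)K|h|^3.$$
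When we expand about $\nu$ instead, the quadratic terms cancel, and
$$|D-g(\nu)\cdot h|\le\big(\tfrac48+1\big)K|h|^3.$$
The triangle inequality finishes the proof. □

Apply (3.4) and Lemma 4.1 to two points of the segment from $\mu$ to $\nu=\mu+h$, and let one tend to the other. For $0\le s\le1$ this gives
$$\frac{d}{ds}\hat J(\mu+sh)=g(\mu+sh)\cdot h,\qquad\frac d{ds}\,g(\mu+sh)\cdot h=q_{\mu+sh}(h).\tag{4.2}$$
So $g$ and $q$ are indeed the first and second derivatives of $\hat J$ along admissible segments.

**Theorem 4.2.** *Let Assumption 1 hold. Let $\bar\mu\in\mathcal D_{ad}$ satisfy (3.7), let $\tilde\mu\in\mathcal D_{ad}$ and $\zeta$ satisfy (4.1), and let $\gamma>0$. Put $h=\tilde\mu-\bar\mu$ and assume one of the following:*

a) *condition (3.8) holds with $\delta>\gamma$, and $|h|\le\varepsilon$ with $\varepsilon$ as in (3.9);*

b) *$q_\mu(h)\ge\gamma|h|^2$ for all $\mu$ on the segment from $\bar\mu$ to $\tilde\mu$.*

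*Then*
$$|\tilde\mu-\bar\mu|\le\frac1\gamma|\zeta|.$$

*Proof.* In case a), Lemmas 4.1 and 3.3 give
$$g(\tilde\mu)\cdot h\ge(\delta-5K\varepsilon)|h|^2\ge\gamma|h|^2.$$
In case b), (4.2), the mean value theorem and (3.7) give
$$g(\tilde\mu)\cdot h\ge g(\bar\mu)\cdot h+\gamma|h|^2\ge\gamma|h|^2.$$
In both cases, (4.1) with $\mu=\bar\mu$ yields $\gamma|h|^2\le g(\tilde\mu)\cdot h\le-\zeta\cdot h\le|\zeta|\,|h|$. □

**Remark 4.3.** In [10, (4.2)] it is assumed that $q_{\bar\mu}(h)\ge\delta|h|^2$ on all of $\mathbb R^m$. Then (3.8) holds for every $\tau>0$, and case a) with $\gamma=\delta/2$ gives, near $\bar\mu$, the estimate [10, (4.4)]:
$$|\tilde\mu-\bar\mu|\le\frac2\delta|\zeta|.$$
Case b) gives it on every ball about $\bar\mu$ in whose admissible part the Hessian stays coercive with constant $\delta/2$. This is the neighborhood intended in [10, (4.3)], so neither the constant nor the radius is lost. The computable bound [10, (4.6)] replaces $\delta$ by the smallest eigenvalue $\sigma_{\min}$ of $q_{\tilde\mu}$. It follows under the assumption $0<\sigma_{\min}\le\delta$ made there. ◊

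## APPENDIX: PROOFS

**Proof of Lemma 2.2-a).** Put $k(t)=\|v_\circ\|_\infty+\|F\|_\infty\int_0^te^{-Ls}\,ds$. Then $k'+ck\ge k'+Lk\ge\|F\|_\infty$. Thus $u=v-k\in W(0,T)$ satisfies
$$u_t-\Delta u+cu=F-k'-ck\le0,\qquad u(0)\le0.$$
Testing with $u^+$ and using (F2) and $c\ge0$, we find $\frac d{dt}\|u^+\|_2^2\le0$. Hence $v\le k\le k(T)$. The same argument applies to $-v$. □

**Proof of Lemma 2.2-b).** Since $Q$ is bounded, we may assume $r<\infty$. For $\varphi\in H$, let $S(t)\varphi$ be the solution at time $t$ of the homogeneous heat equation with initial value $\varphi$. Differentiating $s\mapsto(w(s),S(t-s)\varphi)$ by (F2) gives
$$(w(t),\varphi)=(y_\circ,S(t)\varphi)+\int_0^t\!\!\int_\Omega f(s)\,S(t-s)\varphi\,dx\,ds.\tag{A.1}$$
The same identity with $f=0$ and an arbitrary initial value in $H$ shows that $S(t)$ is self-adjoint. By part a), $S(t)$ does not increase the $L^\infty$-norm. By duality, it does not increase the $L^1$-norm.

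Let $\varphi\in H$ with $\|\varphi\|_1\le1$, and put $v(t)=e^{-t}S(t)\varphi$ and $E(t)=\|v(t)\|_2^2$. Since $\|v(t)\|_1\le1$, (F3) yields
$$E'=-2\|v\|_V^2\le-\frac2{C_N}E^{1+2/n}.$$
So $E$ is nonincreasing, and $(E^{-2/n})'\ge4/(nC_N)$ as long as $E>0$. It follows that $E(t)\le Ct^{-n/2}$. Hence, for $0<t\le T$, the operator $S(t)$ has norm at most $Ct^{-n/4}$ from $L^1$ to $L^2$, and by duality also from $L^2$ to $L^\infty$. Writing $S(t)=S(t/2)^2$, we obtain $\|S(t)\varphi\|_\infty\le Ct^{-n/2}$. With $r'=r/(r-1)$, this gives
$$\int_\Omega|S(t)\varphi|^{r'}\le\|S(t)\varphi\|_\infty^{r'-1}\,\|S(t)\varphi\|_1\le Ct^{-\frac n{2(r-1)}}.$$
The right-hand side is integrable on $(0,T)$ because $r>n/2+1$. Hölder's inequality in (A.1) now shows that $|(w(t),\varphi)|\le\|y_\circ\|_\infty+C\|f\|_r$. Taking the supremum over $\varphi$ proves the claim. □

## REFERENCES

[1] R. Abraham and J. Robbin. *Transversal Mappings and Flows*. Benjamin, New York, 1967.

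[2] E. Casas and M. Mateos. Critical cones for sufficient second order conditions in PDE constrained optimization. arXiv:1905.05422, 2019.

[3] E. Casas and D. Wachsmuth. A note on existence of solutions to control problems of semilinear partial differential equations. arXiv:2203.12996, 2022.

[4] R. Cibulka, A.L. Dontchev, and A.Y. Kruger. Strong metric subregularity of mappings in variational analysis and optimization. *J. Math. Anal. Appl.*, 457:1247–1282, 2018.

[5] R. Dautray and J.-L. Lions. *Mathematical Analysis and Numerical Methods for Science and Technology*, Vol. 5. Springer, Berlin, 2000.

[6] A.L. Dontchev, W.W. Hager, A.B. Poore, and B. Yang. Optimality, stability, and convergence in nonlinear control. *Appl. Math. Optim.*, 31:297–326, 1995.

[7] K. Ito, K. Kunisch, and G.H. Peichl. Variational approach to shape derivatives. *ESAIM: COCV*, 14:517–539, 2008.

[8] E. Kammann, F. Tröltzsch, and S. Volkwein. A posteriori error estimation for semilinear parabolic optimal control problems with application to model reduction by POD. *ESAIM: M2AN*, 47:555–581, 2013.

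[9] H. Kasumba and K. Kunisch. On computation of the shape Hessian of the cost functional without shape sensitivity of the state variable. *J. Optim. Theory Appl.*, 2014. doi:10.1007/s10957-013-0520-4.

[10] O. Lass, S. Trenz, and S. Volkwein. Optimality conditions and POD a-posteriori error estimates for a semilinear parabolic optimal control. *Konstanzer Schriften in Mathematik*, No. 345, 2015.

[11] H. Maurer and J. Zowe. First and second-order necessary and sufficient optimality conditions for infinite-dimensional programming problems. *Math. Programming*, 16:98–110, 1979.

[12] J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.*, 80:931–954, 1958.

[13] D.H. Sattinger. Monotone methods in nonlinear elliptic and parabolic boundary value problems. *Indiana Univ. Math. J.*, 21:979–1000, 1972.

[14] E.M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

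[15] F. Tröltzsch. *Optimal Control of Partial Differential Equations*. American Mathematical Society, Providence, 2010.

[16] F. Tröltzsch and S. Volkwein. POD a-posteriori error estimates for linear-quadratic optimal control problems. *Comput. Optim. Appl.*, 44:83–115, 2009.

[17] B. Vexler. Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations. arXiv:2611.36641, 2026.

[18] D. Wachsmuth. The regularity of the positive part of functions in $L^2(I;H^1(\Omega))\cap H^1(I;H^1(\Omega)^*)$ with applications to parabolic equations. *Comment. Math. Univ. Carolin.*, 57:327–332, 2016. Numbering as in arXiv:1604.04392.
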